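\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exm}{Example}
\newtheorem{algo}{Algorithm}
\newtheorem{rem}{Remark}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\title{Adaptive Confidence Sets for Time-Varying Parameters without Smoothness Assumptions:\\ Exogenous Paths and Integrated Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With stationary regressors, a confidence interval for a time-varying parameter (TVP) cannot adapt to unknown smoothness. We show that persistent regressors remove this obstacle. The regressors are integrated or fractionally integrated linear processes of known order, the errors are uncorrelated with their increments beyond a finite lag, and the parameter path is independent of regressors and errors. First, for $I(1)$ regressors we construct a confidence set for the coefficient at a given date that is asymptotically valid uniformly over \emph{all} such paths. For every smoothness $\alpha$ in any chosen compact subset of $(0,(1+\sqrt2)/2]$, its radius has the best order possible when $\alpha$ is known: $T^{-1/4}$ for the rescaled random walk and $T^{-4/9}$ for Lipschitz paths. Second, we find the best order of length for every combination of assumed and true smoothness. Optimality is proved under Gaussianity. Third, we obtain an estimator that adapts in probability with no logarithmic loss and, under Gaussianity, a simultaneous band that is valid for all paths. The tuning constants depend on the law of the regressors and errors, and coverage is unconditional. The key observation is that the data measure the path very accurately in one random direction, which suffices to bound the smoothing bias in every direction.
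\end{abstract}

\section{Introduction}

Consider a regression whose intercept and slopes move over time:
\begin{equation}\label{model}
y_j=s\mu_j+x_j'\beta_j+\varepsilon_j,\qquad j=1,\dots,T.
\end{equation}
Here $x_j$ is $p\times1$, and the constant $s$ puts the intercept on the scale of the regressors. All variables may depend on $T$. We want a confidence set for $\beta_t$ at a date $t=\lfloor\tau T\rfloor$, $\tau\in(0,1)$, when it is not known whether the path is a smooth curve, a random walk, a step function or something else.

Kernel inference in this model rests on an assumed smoothness, for deterministic paths (Robinson, 1989; Cai, 2007) as well as random ones (Giraitis, Kapetanios and Yates, 2014). Nishi (2024) places these specifications on a common scale indexed by $\alpha$ and shows that a bandwidth suited to one $\alpha$ gives invalid intervals under a smaller one. He proposes to select the bandwidth from the data, but his theory does not cover the interval at the selected bandwidth. The obstacle is basic. By the argument of Low (1997), with stationary regressors an interval that is valid over a rough class must be long even when the true path is constant; see also Cai and Low (2004), Genovese and Wasserman (2008) and Armstrong and Koles\'ar (2018). The usual remedies restrict the path by self-similarity (Picard and Tribouley, 2000; Gin\'e and Nickl, 2010; Bull, 2012; Armstrong, 2021) or by shape (Cai, Low and Xia, 2013).

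Many regressors in macroeconomics and finance are highly persistent. Time-varying coefficients on integrated regressors are studied by Park and Hahn (1999), Phillips, Li and Gao (2017) and Li, Phillips and Gao (2020), again under assumed smoothness. Phillips, Li and Gao discovered that the local design is degenerate, so that $\beta_t$ is estimated faster in the direction of $x_t$ than in other directions. We show that this degeneracy makes adaptive inference possible, provided that the path is independent of the regressors and errors. We prove three sets of results under Assumption \ref{asm} below, which takes the order of integration as known.

First, we construct a confidence set that requires no smoothness and still adapts. With $I(1)$ regressors it is asymptotically valid uniformly over all paths, including those that jump at the date of interest or at every date. Its radius is $O_p(T^{-1/4})$ for a rescaled random walk and $O_p(T^{-4/9})$ for a Lipschitz path. Under Gaussianity, neither order could be improved over the corresponding class by someone who knew the smoothness. We know of no earlier confidence set for a TVP with both properties.

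Second, we determine how far adaptation extends. If validity is required over smoothness $\alpha_0\ge0$ and the true smoothness is $\alpha\ge\alpha_0$, we attain length $r(\alpha)+\varrho(\alpha_0)$, with $r$ and $\varrho$ defined in \eqref{rates}. Under Gaussianity both terms are necessary. The result includes persistent regressors of bounded variance, so it is not only an effect of large regressors.

Third, we give an estimator that attains $r(\alpha)$ in probability over any compact range of admissible $\alpha$. For Gaussian regressors and errors, with regressors of growing scale, we also give a simultaneous band that is valid for all paths and adapts up to logarithms.

The idea is simple. Near date $t$ a persistent regressor stays close to $x_t$. The data therefore reveal the scalar path $j\mapsto s\mu_j+x_t'\beta_j$ much more accurately than the vector path. The vector $(s,x_t')'$ is random and independent of the path, and a fixed vector is unlikely to be almost orthogonal to a random one. So the roughness of the scalar path bounds that of the vector path, and hence bounds the bias.

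Several ingredients are borrowed. Estimating a norm from a random projection is due to Dixon (1983) and Kenney and Laub (1994). The principle that confidence sets can adapt when the loss is easier to estimate than the parameter underlies $L_2$ confidence balls (Li, 1989; Robins and van der Vaart, 2006). Our stopping rule descends from Lepski (1990). Datta and Stein (2025) use local averaging and differencing to estimate a constant slope between Gaussian fields, and our restriction $\alpha>H-1/2$ matches their condition for consistency. Removing noise by pairing differences at different lags goes back to Griliches and Hausman (1986); see also Li and Linton (2022).

Section \ref{sec:smooth} defines smoothness. Section \ref{sec:asym} gives the assumptions, the procedure and the main theorems. Section \ref{sec:impl} treats estimation and bands and shows which conditions cannot be dropped. Section \ref{sec:concl} concludes. All proofs are in Appendix A.

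\textbf{Notation}: $|\cdot|$ is the Euclidean or Frobenius norm, $\|V\|_a=(E|V|^a)^{1/a}$, and $\avg$ is the arithmetic mean over the indicated integers. ``$O_p$ uniformly over a class'' means asymptotic tightness with the supremum over the class taken before the limit.

\section{Smoothness of the Parameter Path}\label{sec:smooth}

Write $\theta_j=(\mu_j,\beta_j')'$. A \emph{path} is a deterministic or random sequence $\theta=(\theta_1,\dots,\theta_T)$ that is independent of all regressors and errors.

\begin{definition}\label{def}
For $\alpha,L>0$, a path belongs to $\Theta(\alpha,L)$ if for each $i$ there is a random polynomial $P_i(j)=\sum_{0\le l<\alpha}c_{i,l}\{(j-i)/T\}^l$ with $\|c_{i,l}\|_2\le L$ and
\[
\|\theta_j-P_i(j)\|_2\le L(|j-i|/T)^\alpha\quad\text{for all }j.
\]
The class $\Theta(0,L)=\Theta(0)$ consists of all paths.
\end{definition}

For $\alpha\le1$ the inequality is a mean-square analogue of the type-a condition of Nishi (2024). Dropping terms from $P_i$ shows that $\Theta(\alpha,L)\subset\Theta(\alpha',(\alpha+2)L)$ for $\alpha'\le\alpha$.

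\begin{exm}[Smooth functions]
If $\theta_j=\theta(j/T)$ for a function of H\"older smoothness $\alpha$, then $\theta\in\Theta(\alpha,L)$ for some $L$.
\end{exm}

\begin{exm}[The random walk]
Partial sums of centered i.i.d.\ vectors with finite variance, divided by $\sqrt T$, belong to $\Theta(1/2,L)$ for some $L$. Adding a Lipschitz function does not change this.
\end{exm}

\begin{exm}[Breaks and thresholds]
$\Theta(0)$ allows any number of breaks, of any size and at any dates. It also allows threshold effects of fixed size driven by a variable independent of $(x,\varepsilon)$.
\end{exm}

\section{Asymptotics}\label{sec:asym}

\subsection{Assumptions}

Let $H\in(0,1)$ and $\kappa\in[0,H]$ be known. Put
\[
s=T^\kappa,\qquad x_j=x_0+T^{\kappa-H}\sum_{i=1}^jv_i,\qquad X_j=x_j/s,\qquad \tilde X_j=(1,X_j')'.
\]
When $\kappa=H$, $x_j$ is integrated of order $H+1/2$. When $\kappa=0$, it is equally persistent but has bounded variance.

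\begin{asm}\label{asm}
For constants $C$ and $q$ not depending on $T$:
\begin{itemize}
\item[(a)] The coordinates of $x_0$, $v_j$ and $\varepsilon_j$ are mean-square convergent linear forms in independent vectors $e_l$ with mean zero, identity covariance and $E|e_l|^4\le C$. Also $\|x_0\|_2\le Cs$.
\item[(b)] For each $T$, $\{v_j\}$ and $\{\varepsilon_j\}$ are covariance stationary, with spectral densities satisfying $|f_v(\omega)|\le C|\omega|^{1-2H}$ and $f_\varepsilon\le C$. Moreover $|\omega|^{2H-1}f_v(\omega)\to G$, a real positive definite matrix, as $\omega\to0$ and $T|\omega|\to\infty$.
\item[(c)] $\Cov(v_i,\varepsilon_j)=0$ for $|i-j|>q$.
\item[(d)] $\lim_{u\downarrow0}\limsup_{T}\sup_{|w|=1}P(|w'\tilde X_t|\le u)=0$.
\end{itemize}
\end{asm}

Part (d) holds whenever $X_t$ has a nonsingular normal limit. In what we call the \emph{$I(1)$ case}, $H=\kappa=1/2$, $x_0=0$, and $(v_j',\varepsilon_j)'$ is an MA($q$) process in centered i.i.d.\ innovations with four moments, with $v_j$ having a nonsingular long-run variance. Assumption \ref{asm} then holds, and the errors may be correlated with the regressors. It also holds for nondegenerate ARFIMA increments with common memory $H-1/2$ and ARMA errors, driven by two independent i.i.d.\ sequences with four moments.

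Let $n=Ts^2$ and $\alpha_H=\max(0,H-1/2)$. Define
\begin{equation}\label{rates}
g(\alpha)=\max\{T^{-1},n^{-1/(2\alpha+1)}\},\quad h(\alpha)=g(\alpha)^{1-\frac{2H}{2\alpha+1}},\quad r(\alpha)=h(\alpha)^\alpha,\quad \varrho(\alpha)=\{ng(\alpha)\}^{-1/2},
\end{equation}
where $g$ and $\varrho$ are used for $\alpha\ge0$, and $h$ and $r$ for $\alpha>\alpha_H$. Thus $\varrho(\alpha)=T^{-\kappa}$ for $\alpha\le\kappa$ and $\varrho(\alpha)=n^{-\alpha/(2\alpha+1)}$ otherwise. Roughly, $\varrho$ is the accuracy available in the direction $\tilde X_t$, and $r$ is the accuracy available for $\beta_t$. Since $\varrho(\alpha)\le g(\alpha)^\alpha$, the ratio $r(\alpha)/\varrho(\alpha)$ is a positive power of $T$.

\subsection{The confidence set}

Fix $0\le\alpha_0\le\alpha_1\le\alpha_2$ with $\alpha_1>\alpha_H$ and $\kappa+\alpha_0>0$. We require validity over smoothness $\alpha_0$ and adapt over $[\alpha_1,\alpha_2]$. Put $\ell=\lceil\alpha_2\rceil-1$ and $\varrho=\varrho(\alpha_0)$.

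\emph{Candidate bandwidths.} Choose $a_0\in(\alpha_H,\alpha_1)$ such that $r(a_0)/\varrho\to\infty$ and $h(\alpha)\ge g(\alpha_0)$ for all $\alpha\ge a_0$. A value just below $\alpha_0$ works if $\alpha_0>\alpha_H$, and a value just above $\alpha_H$ works otherwise. Set $a_k=a_0+k/\log T$ and
\[
g_k=g(a_k),\quad h_k=h(a_k),\quad \delta_k=h_k^{a_k},\quad \gamma_k=g_k^{a_k},\quad m_k=m_*\lceil Tg_k\rceil,\quad N_k=\lceil Th_k\rceil ,
\]
where $m_*$ is a fixed integer. We use $k=0,\dots,K$, where $K$ is the last index with $a_K\le\alpha_2$ and $\delta_K\ge\varrho$. In the next two paragraphs $k$ is fixed and mostly suppressed.

\emph{Estimator.} Let $b_j=(-1)^j\binom{2\ell+2}{\ell+1+j}$. Define an averaged difference and an instrument by
\[
Df_i=\avg_{|l|\le m/4}\sum_{|j|\le\ell+1}b_jf_{i+3jm+l},\qquad z_i=(x_{i-m}-x_{i-2m})-(x_{i+2m}-x_{i+m}).
\]
The filter $D$ annihilates polynomials of degree at most $\ell$, and the increments in $z_i$ avoid the dates that $D$ uses. Let $U_j=(\{(j-t)/N\}^l)_{l=0}^\ell$, $Z_i=U_i\otimes z_i$ and
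\[
\hat\vartheta=\Bigl(\sum_{|i-t|\le N}Z_i\{D(U\otimes x)_i\}'\Bigr)^{-1}\sum_{|i-t|\le N}Z_i\,Dy_i .
\]
The fitted slopes are $\hat P_j=(U_j'\otimes I_p)\hat\vartheta$, the estimator is $\hat\beta^{(k)}=\hat P_t$, and the scaled residuals are $\hat u_j=(y_j-x_j'\hat P_j)/s$.

\emph{Roughness.} Let $m^\circ=\lceil Tg(\alpha_0)\rceil$. Split the window $|j-t|\le2N$ into consecutive blocks with lengths between $m^\circ$ and $2m^\circ-1$. Let $S$ be the least squares projection on polynomials of degree at most $\ell$ within each block. If $\alpha_0\le\kappa$, then $m^\circ=1$ and $S$ is the identity. With $\mathcal B$ the block containing $t$, define for a scalar or vector sequence $f$
\[
|f|_\nu^2=\avg_{|j-t|\le2N}|f_j|^2+\avg_{j\in\mathcal B}|f_j|^2+|f_t|^2,\qquad
\Delta(f)=\min_{\deg P\le\ell}|f-P|_\nu,\qquad W(f)^2=\avg_{|i-t|\le N}|Df_i|^2,
\]
\[
[f]=\Bigl(\frac{\Delta(f)^2}{\delta^2}+\frac{W(f)^2}{\gamma^2}\Bigr)^{1/2},\qquad
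[f]_S=\Bigl(\frac{\Delta(Sf)^2}{\delta^2}+\frac{W(f)^2}{\gamma^2}\Bigr)^{1/2}.
\]
The true roughness is $Q_k=[\theta]$ and the observed roughness is $\hat Q_k=[\hat u]_S$. If the matrix defining $\hat\vartheta$ is singular, put $\hat Q_k=\infty$.

\begin{algo}\label{algo}
Take thresholds $\lambda\le\lambda'$ and a multiplier $A$.
\begin{itemize}
\item[1.] Let $\hat k(\lambda)$ be the largest $k\le K$ such that $\hat Q_0,\dots,\hat Q_k\le\lambda$, or $-1$ if there is none. Define $\hat k(\lambda')$ likewise.
\item[2.] Report the closed ball $\mathcal C$ with center $\tilde\beta=\hat\beta^{(\hat k(\lambda'))}$ and radius $A\delta_{\hat k(\lambda)}$, where $\hat\beta^{(-1)}=0$ and $\delta_{-1}=\infty$.
\end{itemize}
\end{algo}

The center and the radius use different thresholds. With high probability, an index that depends only on the path lies between the two selected indices. This avoids any logarithmic cost for searching over bandwidths.

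\subsection{Coverage and length}

\begin{thm}\label{thm:main}
Suppose Assumption \ref{asm} holds, let $\alpha_0,\alpha_1,\alpha_2$ be as above, and fix $L>0$ and $\eta\in(0,1)$. There are constants $m_*$, $\lambda_*$ and $\Lambda_*$ with the following properties.
\begin{itemize}
\item[(i)] If $\lambda\ge\lambda_*$, $\lambda'\ge\Lambda_*\lambda$ and $A\ge\Lambda_*\lambda'$, where these may depend on $T$, then
\[
\liminf_{T\to\infty}\ \inf_{\theta\in\Theta(\alpha_0,L)}P(\beta_t\in\mathcal C)\ge1-\eta .
\]
\item[(ii)] For fixed $\lambda'\ge\lambda\ge\lambda_*$, every $\alpha\in[\alpha_1,\alpha_2]$ and every $L'>0$,
\[
\delta_{\hat k(\lambda)}+|\tilde\beta-\beta_t|=O_p\bigl(r(\alpha)+\varrho(\alpha_0)\bigr)\quad\text{uniformly over }\Theta(\alpha,L').
\]
\end{itemize}
The constants depend on the law of $(x,\varepsilon)$ but not on the path, and $m_*$ and $\lambda_*$ do not depend on $L$ or $\eta$.
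\end{thm}

\begin{thm}\label{thm:lower}
Suppose Assumption \ref{asm} holds with Gaussian $e_l$, and the $\varepsilon_j$ are i.i.d.\ $N(0,1)$ and independent of $x$. Let $\alpha\ge\alpha_0\ge0$, $\alpha>\alpha_H$ and $\eta<1/2$. There is $c>0$ such that every interval $\mathcal I$ for the first coordinate of $\beta_t$ with asymptotic coverage at least $1-\eta$ uniformly over $\Theta(\alpha_0,L)$ satisfies
\[
\liminf_{T\to\infty}\ \sup_{\theta\in\Theta(\alpha,L)}P\bigl(\mathrm{length}(\mathcal I)\ge c\{r(\alpha)+\varrho(\alpha_0)\}\bigr)>0 .
\]
Also, no estimator has error $o_p(r(\alpha))$ uniformly over $\Theta(\alpha,L)$. If $p\ge2$, both statements hold even when $\mu$ is known to be zero.
\end{thm}

In the Gaussian model, then, not knowing $\alpha$ costs nothing in order of length exactly when $r(\alpha)\ge\varrho(\alpha_0)$. In the $I(1)$ case, \eqref{rates} gives $\varrho(0)=T^{-1/2}$ and
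\[
r(\alpha)=T^{-2\alpha^2/(2\alpha+1)}\ \ (\alpha\le1/2),\qquad r(\alpha)=T^{-4\alpha^2/(2\alpha+1)^2}\ \ (\alpha\ge1/2).
\]

\begin{cor}
In the $I(1)$ case, let $0<\alpha_1\le\alpha_2=(1+\sqrt2)/2$. There is a confidence ball with asymptotic coverage at least $1-\eta$ uniformly over all paths whose radius is $O_p(r(\alpha))$ uniformly over $\Theta(\alpha,L)$, for every $\alpha\in[\alpha_1,\alpha_2]$ and $L>0$. Under the conditions of Theorem \ref{thm:lower}, neither $r(\alpha)$ nor the endpoint $\alpha_2$ can be improved.
\end{cor}

The examples below refer to the $I(1)$ case.

\setcounter{exm}{0}
\begin{exm}[Continued]
A Lipschitz path gives radius $O_p(T^{-4/9})$. If validity is required only for $\alpha_0=1$, then $\varrho=T^{-2/3}$ and adaptation extends to $\alpha=1+\sqrt6/2$. This includes twice continuously differentiable paths, with radius $O_p(T^{-16/25})$.
\end{exm}

\begin{exm}[Continued]
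The random walk gives radius $O_p(T^{-1/4})$. If the regressors are divided by $\sqrt T$, so that $\kappa=0$, a set valid for $\alpha_0=1/2$ still adapts over $[1/2,(1+\sqrt2)/2]$.
\end{exm}

\begin{exm}[Continued]
With $\alpha_0=0$, coverage holds at and near breaks of any size, although the set may be large or unbounded there. The procedure uses only dates within $o(T)$ of $t$, so breaks at other fixed fractions of the sample do not affect the radius.
\end{exm}

\begin{rem}
The constants $\lambda_*$ and $\Lambda_*$ need not be known. For any $\omega_T\to\infty$, the choice $(\lambda,\lambda',A)=(\omega_T,\omega_T^2,\omega_T^3)$ gives coverage tending to one and multiplies the order of the radius by at most $\omega_T^3$. In the $I(1)$ case one may take $m_*=2q+1$.
\end{rem}

\section{On Adaptation: Implications and Limits}\label{sec:impl}

\subsection{Estimation and simultaneous bands}

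For point estimation the term $\varrho(\alpha_0)$ can be removed.

\begin{thm}\label{thm:est}
Suppose Assumption \ref{asm} holds and $\alpha_H<\alpha_1\le\alpha_2<\infty$. A single estimator of $\beta_t$ has error $O_p(r(\alpha))$ uniformly over $\Theta(\alpha,L)$, for every $\alpha\in[\alpha_1,\alpha_2]$ and $L>0$.
\end{thm}

For a band, take $\tau<1/2$ and let $\mathcal T$ be the set of dates in $[\tau T,(1-\tau)T]$. Change Algorithm \ref{algo} in three ways: require $\delta_K\ge\varrho\log T$, replace $\hat Q_k$ by its maximum over $t\in\mathcal T$, and multiply the radius by $\log T$. This gives balls $\mathcal C_t$ with a common radius.

\begin{thm}\label{thm:band}
Suppose $\kappa>0$, $\alpha_0=0$, and Assumption \ref{asm} holds with Gaussian $e_l$ and with (d) uniform over $t\in\mathcal T$. For suitable constants $m_*,\lambda,\lambda',A$,
\[
\liminf_{T\to\infty}\ \inf_{\theta\in\Theta(0)}P(\beta_t\in\mathcal C_t\text{ for all }t\in\mathcal T)\ge1-\eta .
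\]
For some $C$ and every $\alpha\in[\alpha_1,\alpha_2]$ and $L>0$, the radius is $O_p(\{r(\alpha)+T^{-\kappa}\}\log^CT)$ uniformly over the deterministic and Gaussian paths in $\Theta(\alpha,L)$.
\end{thm}

\subsection{Stationary regressors and dependent paths}

Nishi (2024) works with weakly dependent regressors and lets the path depend on them. Either feature rules out conclusions like ours. The first claim below is Low's (1997) argument.

\begin{prop}\label{prop}
Let $\eta<1/2$.
\begin{itemize}
\item[(a)] Let $s=1$ and $(x_j',\varepsilon_j)'$ be i.i.d.\ standard normal. An interval for $\beta_{t,1}$ with asymptotic coverage $1-\eta$ uniformly over $\Theta(\alpha_0,L)$ cannot have length $o_p(T^{-\alpha_0/(2\alpha_0+1)})$ at $\theta=0$. No estimator has error $O_p(T^{-\alpha/(2\alpha+1)})$ uniformly over $\Theta(\alpha,L)$ for two different $\alpha>0$.
\item[(b)] Under Assumption \ref{asm}, if paths may depend on $x$, an interval with asymptotic coverage $1-\eta$ uniformly over the sequences satisfying Definition \ref{def} with $\alpha=H$ cannot have length $o_p(1)$ at $\theta=0$.
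\end{itemize}
\end{prop}

\section{Conclusion}\label{sec:concl}

With integrated regressors and an exogenous parameter path, the smoothing bias can be bounded from the data. Validity then needs no model of parameter change, and the length is of optimal order over a range that, for $I(1)$ regressors, includes both random-walk and Lipschitz paths. These results concern orders in probability. We have not optimized the constants or studied finite samples, and coverage is averaged over the regressors. Calibrating the constants and allowing an estimated order of integration remain open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Armstrong, T. B. (2021). Adaptation bounds for confidence bands under self-similarity. \emph{Bernoulli} 27.

Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.

Bull, A. D. (2012). Honest adaptive confidence bands and self-similar functions. \emph{Electron. J. Stat.} 6.

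Cai, T. T. and M. G. Low (2004). An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.} 32.

Cai, T. T., M. G. Low and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.} 41.

Cai, Z. (2007). Trending time-varying coefficient time series models with serially correlated errors. \emph{J. Econometrics} 136.

Datta, A. and M. L. Stein (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Dixon, J. D. (1983). Estimating extremal eigenvalues and condition numbers of matrices. \emph{SIAM J. Numer. Anal.} 20.

Genovese, C. and L. Wasserman (2008). Adaptive confidence bands. \emph{Ann. Statist.} 36.

Gin\'e, E. and R. Nickl (2010). Confidence bands in density estimation. \emph{Ann. Statist.} 38.

Giraitis, L., G. Kapetanios and T. Yates (2014). Inference on stochastic time-varying coefficient models. \emph{J. Econometrics} 179.

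Griliches, Z. and J. A. Hausman (1986). Errors in variables in panel data. \emph{J. Econometrics} 31.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Kenney, C. S. and A. J. Laub (1994). Small-sample statistical condition estimates for general matrix functions. \emph{SIAM J. Sci. Comput.} 15.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.

Li, D., P. C. B. Phillips and J. Gao (2020). Kernel-based inference in time-varying coefficient cointegrating regression. \emph{J. Econometrics} 215.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17.

Li, Z. M. and O. Linton (2022). A ReMeDI for microstructure noise. \emph{Econometrica} 90.

Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25.

Nishi, M. (2024). Estimating time-varying parameters of various smoothness in linear models via kernel regression. arXiv:2406.14046.

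Park, J. Y. and S. B. Hahn (1999). Cointegrating regressions with time varying coefficients. \emph{Econometric Theory} 15.

Phillips, P. C. B., D. Li and J. Gao (2017). Estimating smooth structural change in cointegration models. \emph{J. Econometrics} 196.

Picard, D. and K. Tribouley (2000). Adaptive confidence interval for pointwise curve estimation. \emph{Ann. Statist.} 28.

P\'olya, G. and G. Szeg\H o (1976). \emph{Problems and Theorems in Analysis II}. Springer.

Robins, J. and A. van der Vaart (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34.

Robinson, P. M. (1989). Nonparametric estimation of time-varying parameters. In P. Hackl (ed.), \emph{Statistical Analysis and Forecasting of Economic Structural Change}. Springer.
\par}

\section*{Appendix A: Proofs of the Main Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Below, $T$ is large, and $c,C>0$ are constants that may change between lines and do not depend on $T$, $k$ or the path. By \eqref{rates}, there is a negative power $\iota$ of $T$ such that, for all $k\le K$,
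\begin{equation}\label{rel}
h_k^H+(g_k/h_k)^{1/2}\le\iota,\qquad (ng_k)^{-1/2}\le\gamma_k\le\delta_k,\qquad \delta_kg_k^H=\gamma_k(g_k/h_k)^{1/2}.
\end{equation}
The function $-\log r(\alpha)/\log T$ is continuous and piecewise smooth, with derivative bounded between positive constants on $[a_0,\alpha_2]$. Hence
\begin{equation}\label{geom}
e^{-C}\le\delta_{k+1}/\delta_k\le e^{-c},\qquad \varrho/\delta_k\le e^{-c(K-k)},\qquad c\log T\le K\le C\log T .
\end{equation}
Write $Df_i=\sum_ld_lf_{i+l}$. Then $\sum|d_l|\le C$, $\sum d_l^2\le C/m$, and $d_l=0$ for $|l|>(3\ell+4)m$. Put $\sigma=s(m/T)^H$.

\begin{lem}\label{lem:quad}
Let $Y_i$ and $Y_i^*$ be finitely many scalar linear forms in $\{e_l\}$, and let the covariance matrix of $(Y_i)$ have operator norm at most $B$. Then $\|Y_i\|_4\le C\|Y_i\|_2$ and, for constants $c_i$,
\[
\Var\Bigl(\sum_ic_iY_iY_i^*\Bigr)\le CB\sum_ic_i^2\Var(Y_i^*).
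\]
\end{lem}

\begin{proof}
The first claim follows by expanding the fourth moment. Let $\phi_i$ and $\phi_i^*$ be the coefficient sequences of $Y_i$ and $Y_i^*$. The sum is a quadratic form in $\{e_l\}$ with matrix $\Phi=\sum_ic_i\phi_i(\phi_i^*)'$. Its terms for distinct unordered pairs $\{l,l'\}$ are uncorrelated, so its variance is at most $C|\Phi|^2$. Summing over columns,
\[
|\Phi|^2=\sum_j\Bigl|\sum_ic_i\phi_i^*(j)\phi_i\Bigr|^2\le B\sum_j\sum_ic_i^2\phi_i^*(j)^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:filter}
Under Assumption \ref{asm}:
\begin{itemize}
\item[(i)] $\|X_j-X_i\|_4\le C(|j-i|/T)^H$ and $\|X_j\|_4\le C$.
\item[(ii)] The covariance matrix of each coordinate sequence of $(z_i)$ has operator norm at most $Cm\sigma^2$, and $|\Cov(z_i,x_i-x_0)|\le C\sigma^2$.
\item[(iii)] There is $m_*$ such that, for $m_*\le m\le T/m_*$, $E[z_iD\varepsilon_i]=0$ and the matrix $\Gamma=\sigma^{-2}E[z_i(Dx_i)']$ satisfies $|\Gamma^{-1}|\le C$.
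\end{itemize}
\end{lem}

\begin{proof}
Covariances between filters of $x$ whose coefficients sum to zero are integrals against
\[
f_x(\omega)=T^{2(\kappa-H)}f_v(\omega)|1-e^{\mathrm i\omega}|^{-2},\qquad |f_x(\omega)|\le CT^{2(\kappa-H)}|\omega|^{-1-2H}.
\]
Since $\int\min(1,u^2)|u|^{-1-2H}du<\infty$, part (i) follows by a change of variables and Lemma \ref{lem:quad}. The transfer function of $z$ is $\phi_z(m\omega)$, where $\phi_z(u)=2\cos u-2\cos2u$ and $|\phi_z(u)|\le C\min(1,u^2)$. The spectral density of $z$ is therefore bounded by $Cm\sigma^2$, and $|\Cov(z_i,x_i-x_0)|\le2\int|\phi_z(m\omega)||f_x(\omega)|d\omega\le C\sigma^2$. This proves (ii).

The dates of the $v_j$ in $z_i$ are at distance at least $3m/4$ from the dates in $D\varepsilon_i$. This gives the first claim of (iii) for $m\ge2q+1$. Let $\phi_D(u)=(2-2\cos3u)^{\ell+1}$. By dominated convergence, as $m\to\infty$ and $T/m\to\infty$,
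\[
\Gamma\to2G\int_{-1/4}^{1/4}J(w)\,dw,\qquad J(w)=\int_{\mathbb R}\phi_z(u)\phi_D(u)\cos(wu)\,|u|^{-1-2H}du .
\]
As $J$ is continuous, it suffices to show that it has no zero. We have
\begin{equation}\label{trig}
\phi_z(u)\phi_D(u)\cos(wu)=\sum_{l\ge1}c_l\{\cos((l+w)u)+\cos((l-w)u)\},
\end{equation}
where the nonzero coefficients are $c_{3j+1}=-c_{3j+2}=b_j-b_{j+1}$ for $0\le j\le\ell+1$, with $b_{\ell+2}=0$. Their signs are $+,-,-,+,+,-,\dots$, with $\ell+2$ changes. Define
\[
\Psi_w(a)=\sum_{l\ge1}c_l\{(l+w)^a+(l-w)^a\}.
\]
The left side of \eqref{trig} is $O(u^{2\ell+4})$ at zero, so $\Psi_w$ vanishes at the $\ell+2$ points $0,2,\dots,2\ell+2$. By Descartes' rule of signs (P\'olya and Szeg\H o, 1976, Part V), a real exponential sum has no more real zeros than there are sign changes in its coefficients, ordered by base. Hence $\Psi_w(2H)\ne0$. Finally, since $\sum c_l=0$,
\[
J(w)=-\Psi_w(2H)\int_{\mathbb R}(1-\cos u)|u|^{-1-2H}du\ne0 .
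\]
In the $I(1)$ case, direct calculation shows that $\Gamma$ equals $b_0$ times the long-run variance of $v_j$ for every $m\ge2q+1$.
\end{proof}

Fix this $m_*$. Let $F_j=\tilde X_t'\theta_j$ be the path seen in the direction $\tilde X_t$, and for candidate $k$ put
\[
\Xi_k=\bigl(|\tilde X_t|\,|S\theta-\theta|_\nu+|S\varepsilon|_\nu/s\bigr)/\delta_k .
\]
The diagonal entries of $S$ are at most $C/m^\circ$, because the maximum of a polynomial of degree at most $\ell$ over a block is at most $C$ times its root mean square there. It follows that $|Sf|_\nu\le C|f|_\nu$ and $\|(S\varepsilon)_j\|_2/s\le C/(s\sqrt{m^\circ})\le C\varrho$. If $\alpha_0\le\kappa$, then $S\theta=\theta$. Otherwise, for $\theta\in\Theta(\alpha_0,L)$,
\[
\|(S\theta-\theta)_j\|_2=\|\{S(\theta-P_j)\}_j\|_2\le C(m^\circ/T)^{\alpha_0}\le C\varrho .
\]
By \eqref{geom}, uniformly over $\Theta(\alpha_0,L)$,
\begin{equation}\label{xi}
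E\,\Xi_k\le Ce^{-c(K-k)} .
\end{equation}

\begin{lem}\label{lem:key}
Let $\theta$ be any deterministic path. There are variables $V_k\ge0$ with $\|V_k\|_2\le C$ such that, when $V_k\le\iota^{-1/4}$,
\begin{align}
|\hat\beta^{(k)}-\beta_t|&\le C(1+V_k)(1+Q_k)\delta_k,\label{err}\\
|\hat Q_k-[F]|&\le C\iota^{1/2}(1+Q_k)+C_0+\Xi_k .\label{proxy}
\end{align}
Here $C$ and $C_0$ do not depend on $\theta$ or $L$. Each $V_k$ is a sum of a bounded number of Euclidean norms of vectors of polynomials of degree at most two in $(x,\varepsilon)$.
\end{lem}

\begin{proof}
We drop $k$, and averages are over $|i-t|\le N$. Let $P^*_j=(U_j'\otimes I_p)\vartheta$ be the polynomial closest to $\beta$ in $|\cdot|_\nu$, and let $R=\beta-P^*$. Then $|R|_\nu\le\delta Q$, $DR=D\beta$ and $W(\theta)\le\gamma Q$. Also $c\,sg^H\le\sigma\le Csg^H$. With $M=\sigma^{-2}\avg Z_i\{D(U\otimes x)_i\}'$, model \eqref{model} gives $M(\hat\vartheta-\vartheta)=B_1+B_2+B_3$, where
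\begin{gather*}
B_1=\sigma^{-2}\avg Z_iD\varepsilon_i,\qquad B_2=\sigma^{-2}\avg Z_i\sum_ld_l(x_{i+l}-x_i)'R_{i+l},\\
B_3=\sigma^{-2}\avg Z_i\,(sD\mu_i+x_i'D\beta_i).
\end{gather*}

\emph{Step 1: the matrix.} Since $DU=0$,
\[
D(U\otimes x)_i=U_i\otimes Dx_i+\sum_ld_l(U_{i+l}-U_i)\otimes(x_{i+l}-x_i).
\]
The second term contributes at most $Cm/N$ to $M$ in $L_2$. The contribution of the first has mean $\bar M=(\avg U_iU_i')\otimes\Gamma$ and, by Lemmas \ref{lem:quad} and \ref{lem:filter}(ii), standard deviation at most $C(m/N)^{1/2}$. Thus $\|M-\bar M\|_2\le C\iota$, and $|\bar M^{-1}|\le C$.

\emph{Step 2: the numerator.} The term $B_1$ has mean zero, and $D\varepsilon$ has bounded spectral density. Lemma \ref{lem:quad} and \eqref{rel} give
\[
\|B_1\|_2\le C(N\sigma^2)^{-1/2}\le C(nhg^{2H})^{-1/2}\le C\delta .
\]
Minkowski's inequality and Lemma \ref{lem:filter}(i) give $\|B_2\|_2\le C|R|_\nu\le C\delta Q$.

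Each coordinate of $(2N+1)\sigma^2B_3$ is a sum of $p+1$ terms of the form $\sum c_iz_ix_i$ or $s\sum c_iz_i$. Here $z_i$ and $x_i$ denote single coordinates, and the $c_i$ are constants with $\sum c_i^2\le CN\gamma^2Q^2$. By Lemmas \ref{lem:quad} and \ref{lem:filter}(ii), each term has variance at most $Cm\sigma^2s^2\sum c_i^2$. The second form has mean zero. Writing $x_i=(x_i-x_0)+x_0$, the first has mean at most $C\sigma^2\sum|c_i|+Cs(m\sigma^2\sum c_i^2)^{1/2}$ in absolute value. Hence, by \eqref{rel},
\[
\|B_3\|_2\le C\gamma Q\{1+(g/h)^{1/2}g^{-H}\}\le C\delta Q .
\]

\emph{Step 3: the residuals.} For a sequence $\psi$ let $\zeta(\psi)_j=(X_j-X_t)'\psi_j$. Then
\begin{equation}\label{resid}
\hat u=F-X_t'\hat P+\zeta(\beta-\hat P)+\varepsilon/s,\qquad \zeta(\beta-\hat P)=\zeta(R)-\sum_a(\hat\vartheta-\vartheta)_a\,\zeta(\psi^a),
\end{equation}
where $\psi^a_j$ is the $a$th column of $U_j'\otimes I_p$. We have
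\[
D\zeta(\psi)_i=\sum_ld_l(X_{i+l}-X_i)'\psi_{i+l}+(X_i-X_t)'D\psi_i .
\]
For deterministic $\psi$, Lemma \ref{lem:filter}(i) therefore gives
\[
\|\Delta(S\zeta(\psi))\|_2\le Ch^H|\psi|_\nu,\qquad \|W(\zeta(\psi))\|_2\le C\{g^H|\psi|_\nu+h^HW(\psi)\}.
\]
Now $g^H\delta/\gamma\le\iota$, $|\psi^a|_\nu\le C$ and $W(\psi^a)=0$. So $\|[\zeta(R)]_S\|_2\le C\iota Q$ and $\delta\|[\zeta(\psi^a)]_S\|_2\le C\iota$.

By \eqref{rel}, $\{W(\varepsilon)/(s\gamma)\}^2\le mW(\varepsilon)^2$. The right side has mean at most a constant $C_1$, and by Lemma \ref{lem:quad} its standard deviation is at most $C(m/N)^{1/2}\le C\iota$.

\emph{Step 4.} Define
\[
V=\frac{|M-\bar M|}{\iota}+\frac{|B_1+B_2+B_3|}{\delta(1+Q)}+\frac{[\zeta(R)]_S}{\iota(1+Q)}+\frac\delta\iota\sum_a[\zeta(\psi^a)]_S+\frac m\iota\bigl|W(\varepsilon)^2-EW(\varepsilon)^2\bigr| .
\]
Steps 1--3 show that $\|V\|_2\le C$. Suppose $V\le\iota^{-1/4}$. Then $|M^{-1}|\le C$, so $|\hat\vartheta-\vartheta|\le CV\delta(1+Q)$. Together with $|R_t|\le\delta Q$ this gives \eqref{err}. Next,
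\[
[\zeta(\beta-\hat P)]_S\le C\iota(V+V^2)(1+Q)\le C\iota^{1/2}(1+Q),
\]
and $W(\varepsilon)/(s\gamma)\le C_0:=(C_1+1)^{1/2}$. The seminorm $[\cdot]_S$ vanishes on the polynomial $X_t'\hat P$, and $|[F]_S-[F]|\le|\tilde X_t||S\theta-\theta|_\nu/\delta$. The triangle inequality in \eqref{resid} now gives \eqref{proxy}.
\end{proof}

By independence, Lemma \ref{lem:key} applies conditionally on a random path. The event $\mathcal E=\{\max_kV_k\le\iota^{-1/4}\}$ satisfies $P(\mathcal E^c)\le C\iota^{1/2}\log T\to0$ uniformly over all paths. Define $k(\lambda)$ like $\hat k(\lambda)$, with $Q_k$ in place of $\hat Q_k$. It is a function of the path alone.

\begin{lem}\label{lem:sandwich}
For each $\eta>0$ there is $\Lambda\ge1$ such that, for large $T$, all $\lambda\ge1$ and all $\theta\in\Theta(\alpha_0,L)$,
\[
P\bigl(k(\lambda)\le\hat k(\Lambda\lambda)\bigr)\ge1-\eta,\qquad P\bigl(\hat k(\lambda)\le k(\Lambda\lambda)\bigr)\ge1-\eta .
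\]
\end{lem}

\begin{proof}
The seminorm $[\cdot]$ comes from a semi-inner product. Thus $[F]^2=\tilde X_t'\Sigma_k\tilde X_t$, where $\Sigma_k$ is the Gram matrix of the $p+1$ coordinates of $\theta$ and has trace $Q_k^2$. If $w_k$ is a leading unit eigenvector of $\Sigma_k$, then
\begin{equation}\label{sketch}
|w_k'\tilde X_t|\,Q_k/\sqrt{p+1}\le[F]\le|\tilde X_t|\,Q_k .
\end{equation}
By \eqref{xi} and Assumption \ref{asm}(d), there is $b\ge1$ such that, for large $T$,
\[
P\Bigl(|\tilde X_t|+\sum_k\Xi_k>b\Bigr)\le\eta/3,\qquad \sup_{|w|=1}P\bigl(|w'\tilde X_t|\le2\sqrt{p+1}/b\bigr)\le\eta/3 .
\]
For large $T$ we also have $P(\mathcal E^c)\le\eta/3$, and $C\iota^{1/2}\le1/b$ in \eqref{proxy}. Put $\Lambda=b(2b+C_0+2)$, and work on $\mathcal E\cap\{|\tilde X_t|+\sum_k\Xi_k\le b\}$.

For every $k$, \eqref{proxy} and \eqref{sketch} give $\hat Q_k\le(b+1)Q_k+C_0+1+b$. So $Q_k\le\lambda$ implies $\hat Q_k\le\Lambda\lambda$, which is the first claim.

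The second claim is trivial when $k(\Lambda\lambda)=K$. Otherwise let $k^*=k(\Lambda\lambda)+1$, so that $Q_{k^*}>\Lambda\lambda$. The vector $w_{k^*}$ depends only on $\theta$ and is therefore independent of $\tilde X_t$. Outside one further event of probability at most $\eta/3$,
\[
\hat Q_{k^*}\ge Q_{k^*}/b-(C_0+1+b)>\lambda ,
\]
and so $\hat k(\lambda)<k^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\lambda_*=C_0+2$.

(i) Take $\Lambda$ from Lemma \ref{lem:sandwich} with $\eta/4$ in place of $\eta$. If $\lambda'\ge\Lambda^2\lambda$, three applications of that lemma give, with probability at least $1-3\eta/4$,
\[
\hat k(\lambda)\le k(\Lambda\lambda)\le\hat k(\lambda')\le k(\Lambda\lambda').
\]
If $\hat k(\lambda)=-1$, then $\mathcal C=\mathbb R^p$. Otherwise $k(\Lambda\lambda)\ge0$ and $Q_{\hat k(\lambda')}\le\Lambda\lambda'$, so on $\mathcal E$ the bound \eqref{err} gives
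\begin{equation}\label{sum}
|\tilde\beta-\beta_t|\le C\Lambda\lambda'\sum_{k=k(\Lambda\lambda)}^K(1+V_k)\delta_k .
\end{equation}
Given $\theta$, the lower limit of the sum is fixed, and by \eqref{geom} the sum has expectation at most $C\delta_{k(\Lambda\lambda)}$. By Markov's inequality, outside an event of probability at most $\eta/4$,
\[
|\tilde\beta-\beta_t|\le(C\Lambda/\eta)\lambda'\delta_{k(\Lambda\lambda)}\le(C\Lambda/\eta)\lambda'\delta_{\hat k(\lambda)} .
\]
Take $\Lambda_*=\max(\Lambda^2,C\Lambda/\eta)$.

(ii) Let $k_\alpha=\max\{k\le K:a_k\le\alpha\}$. Then $k_\alpha\ge c\log T$ and $\delta_{k_\alpha}\le C\{r(\alpha)+\varrho\}$. Since $\Theta(\alpha,L')\subset\Theta(\alpha_0,(\alpha+2)L')$, both \eqref{xi} and Lemma \ref{lem:sandwich} apply. The polynomials in Definition \ref{def} have degree at most $\ell$, so $\|\Delta(\theta)\|_2\le Ch_k^\alpha$ and $\|D\theta_i\|_2\le Cg_k^\alpha$. For $k\le k_\alpha$ this gives
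\begin{equation}\label{Qsmall}
\|Q_k\|_2\le Ch_k^{\alpha-a_k}\le CT^{-c(\alpha-a_k)}\le Ce^{-c(k_\alpha-k)} .
\end{equation}
On $\mathcal E$ we have $\hat Q_k\le(|\tilde X_t|+1)Q_k+\Xi_k+C_0+1$. Therefore, for $0\le j\le k_\alpha$,
\begin{equation}\label{late}
P\bigl(\hat k(\lambda)<k_\alpha-j\bigr)\le P(\mathcal E^c)+\sum_{k\le k_\alpha-j}E\bigl[(|\tilde X_t|+1)Q_k+\Xi_k\bigr]\le o(1)+Ce^{-cj} .
\end{equation}
With \eqref{geom}, this proves $\delta_{\hat k(\lambda)}=O_p(\delta_{k_\alpha})$. For large fixed $j$ and $\Lambda$, \eqref{late} and Lemma \ref{lem:sandwich} give $k_\alpha-j\le\hat k(\lambda')\le k(\Lambda\lambda')$ with probability as close to one as desired. Then \eqref{sum} holds with the sum starting at $k_\alpha-j$, and $|\tilde\beta-\beta_t|=O_p(\delta_{k_\alpha})$.
\end{proof}

When the $e_l$ are Gaussian, Dudley's entropy bound and Lemma \ref{lem:filter}(i) give
\begin{equation}\label{dudley}
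E\max_{j:|j-i|\le N}|X_j-X_i|\le C(N/T)^H .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mathbb P_0$ and $\mathbb P_1$ be laws of the data under paths in $\Theta(\alpha_0,L)$ with $\beta_{t,1}=0$ and $\beta_{t,1}=\delta$, respectively. Suppose their total variation distance is at most $\eta'=(1-2\eta)/2$. Under $\mathbb P_0$, the interval $\mathcal I$ then contains both $0$ and $\delta$ with probability at least $\eta'-o(1)$. Moreover, under one of the two laws, any estimator errs by at least $\delta/2$ with probability at least $1/4$. We construct one such pair for each term. Fix a smooth $\varphi$ supported in $(-1,1)$ with $\varphi(0)=1$.

\emph{The term $\varrho$.} Compare $\theta=0$ with the path whose only nonzero coordinate is
\[
\beta_{j,1}=c_1\varrho\,\varphi\bigl((j-t)/\{Tg(\alpha_0)\}\bigr).
\]
Since $\varrho\le g(\alpha_0)^{\alpha_0}$, this path is in $\Theta(\alpha_0,L)$ for small $c_1$. The Kullback--Leibler divergence is at most $Cc_1^2\varrho^2ng(\alpha_0)=Cc_1^2$. Pinsker's inequality completes this case.

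\emph{The term $r$.} Here both paths will lie in $\Theta(\alpha,L/(\alpha+2))$, and so in both classes. Write $g=g(\alpha)$, $h=h(\alpha)$, $\delta=c_1h^\alpha$ and $\chi=2\alpha+1-2H>0$. Note that $g^\chi=h^{2\alpha+1}$. Let $X_j^\circ=X_{j,2}$ if $p\ge2$, and $X_j^\circ=1$ if $p=1$. We hide a change in $\beta_{\cdot,1}$ in the coefficient of $X^\circ$, which is $\beta_{\cdot,2}$ or $\mu$. All other coefficients are zero.

By \eqref{dudley} and Assumption \ref{asm}(d), for a large constant $b$ the event
\[
\mathcal A=\{|X_{j,1}|\le b\text{ and }1/b\le|X_j^\circ|\le b\text{ for all }|j-t|\le2Th\}
\]
has probability at least $1-\eta'/2$. Let $\Upsilon_j$ be a fixed bounded Lipschitz function of $(X_{j,1},X_j^\circ)$ that equals $X_{j,1}/X_j^\circ$ when these inequalities hold. For integer $u$ set $f(u)=\varphi(u/(Th))(\Upsilon_{t+u}-\Upsilon_t)$, read as zero for $|u|\ge Th$. Extend $f$ to real $u$ by rounding to the nearest integer. Lemma \ref{lem:filter}(i) gives
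\begin{equation}\label{finc}
\|f(u)\|_2\le Ch^H,\qquad\|f(u)-f(u')\|_2\le C\{(|u-u'|+1)/T\}^H .
\end{equation}

Let $B$ be the cardinal B-spline of integer order $J\ge\alpha+3$. It is nonnegative, supported on $[0,J]$ and $J-2$ times continuously differentiable, and its integer translates sum to one. It satisfies $B(u)=\sum_lp_lB(2u-l)$ with $p_l=2^{1-J}\binom Jl$, and the $p_l$ sum to one over even $l$ and over odd $l$.

Let $w_k=2^{-k}Th$, and choose $\bar k$ with $Tg/(8J)<w_{\bar k}\le Tg/(4J)$. Put $B_{k,l}(u)=B(u/w_k-l)$ and $\bar f=\sum_lf(lw_{\bar k})B_{\bar k,l}$. Telescoping over scales gives $\bar f=\sum_{k=0}^{\bar k}\sum_lf_{k,l}B_{k,l}$, where
\[
f_{0,l}=f(lw_0),\qquad f_{k,l}=f(lw_k)-\sum_{l'}p_{l-2l'}f(l'w_{k-1})\quad(k\ge1).
\]
By \eqref{finc}, $\|f_{k,l}\|_2\le C(w_k/T)^H$. Also $f_{k,l}=0$ outside a deterministic set $I_k$ of at most $C2^k$ indices. At integers $u$ we have $\|f(u)-\bar f(u)\|_2\le Cg^H$, and the difference vanishes for $|u|>2Th$. If $g=1/T$ it vanishes at every integer, since $\bar f(u)$ then averages values of $f$ within $1/4$ of $u$.

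Let the coordinates of $\xi$ be i.i.d.\ with density $\cos^2(\pi u/2)$ on $[-1,1]$, independent of $(x,\varepsilon)$. Define
\[
\Pi_\xi(u)=c_2\Bigl\{h^\alpha\xi_*\varphi\bigl(u/(Th)\bigr)+\sum_{k=0}^{\bar k}2^{-(\bar k-k)\chi/4}(w_k/T)^\alpha\sum_{l\in I_k}\xi_{k,l}B_{k,l}(u)\Bigr\}.
\]
As a function of $u/T$, each $(w_k/T)^\alpha\sum_l\xi_{k,l}B_{k,l}$ has H\"older norm of order $\alpha$ at most $C$, and the weights are summable. Under both hypotheses, give $X_j^\circ$ the coefficient $\Pi_\xi(j-t)$. Let $\beta_{j,1}=0$ under $\mathbb P_0$ and $\beta_{j,1}=\delta\varphi((j-t)/(Th))$ under $\mathbb P_1$. For small $c_1$ and $c_2$, both paths lie in $\Theta(\alpha,L/(\alpha+2))$. Fix $c_2$.

Condition on $x$, with $\mathcal A$ holding. Given $\xi$, the mean of $y_j$ is $sX_j^\circ\Pi_\xi(j-t)$ under $\mathbb P_0$ and
\[
sX_j^\circ\bigl\{\Pi_{\xi+\varsigma}(j-t)+\delta(f-\bar f)(j-t)\bigr\}
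\]
under $\mathbb P_1$. Here $\varsigma_*=\delta\Upsilon_t/(c_2h^\alpha)$ and $\varsigma_{k,l}=\delta f_{k,l}2^{(\bar k-k)\chi/4}(w_k/T)^{-\alpha}/c_2$ are functions of $x$.

The derivative of the root density $\cos(\pi u/2)$ has squared integral $\pi^2/4$. Squared Hellinger distance is subadditive over products, so the laws of $\xi$ and $\xi+\varsigma$ are within $(\pi/2)|\varsigma|$ in total variation. Further,
\[
E|\varsigma|^2\le C\delta^2\Bigl\{h^{-2\alpha}+\sum_kh\,(w_k/T)^{-\chi}2^{(\bar k-k)\chi/2}\Bigr\}\le C\delta^2(h^{-2\alpha}+hg^{-\chi})\le Cc_1^2 .
\]
The remaining term shifts a standard normal vector, which costs at most the norm of the shift in total variation. The shift is zero if $g=1/T$. Otherwise its squared norm has expectation on $\mathcal A$ at most $C\delta^2nhg^{2H}=Cc_1^2ng^{2\alpha+1}=Cc_1^2$. Integrating over $x$, the distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $\eta'/2+Cc_1$. This is at most $\eta'$ for small $c_1$.
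\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
The exponents of $r$ and $\varrho$ are continuous, and $r(\alpha)/\varrho(\alpha)$ is a positive power of $T$. So there is a finite grid $\alpha_1=\bar a_1<\dots<\bar a_I=\alpha_2$ with $\varrho(\bar a_i)=o(r(\bar a_{i+1}))$. Let $\tilde\beta_i$ be the center from Algorithm \ref{algo} when $\alpha_0$ and $\alpha_1$ are both replaced by $\bar a_i$ and $\lambda=\lambda'=\lambda_*$. Put $\check\beta_1=\tilde\beta_1$. Let $\check\beta_{i+1}$ be the projection of $\tilde\beta_{i+1}$ on the ball with center $\check\beta_i$ and radius $r(\bar a_{i+1})$. Projections on convex sets are nonexpansive, so
\[
|\check\beta_{i+1}-\beta_t|\le|\tilde\beta_{i+1}-\beta_t|+\bigl(|\check\beta_i-\beta_t|-r(\bar a_{i+1})\bigr)_+ .
\]
Theorem \ref{thm:main}(ii) and induction give $|\check\beta_i-\beta_t|=O_p(r(\alpha)+\varrho(\bar a_i))$ uniformly over $\Theta(\alpha,L)$ whenever $\bar a_i\le\alpha$. For the last such $i$ we have $\varrho(\bar a_i)=o(r(\alpha))$. Each later step moves the estimate by at most $r(\alpha)$. Hence $\check\beta_I$ has the stated property.
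\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:band}]
A polynomial $Y$ of degree at most two in Gaussian variables satisfies $\|Y\|_a\le Ca\|Y\|_2$ for $a\ge2$ (Janson, 1997, Chapter 5). By Minkowski's inequality, so does the Euclidean norm of a vector of such polynomials. Taking $a=\log T$, the maximum of at most $T$ such norms has $L_2$ norm at most $C\log T$ times the largest individual one.

Replace $Q_k$, $V_k$, $\Xi_k$ and $|\tilde X_t|$ by their maxima over $t\in\mathcal T$. Given $\theta$, we now have $\|V_k\|_2\le C\log T$, so $P(\mathcal E^c)\to0$ still holds. The bound \eqref{xi} is unchanged, because $S$ is the identity and $\delta_K\ge\varrho\log T$. By \eqref{dudley}, $E\max_t|\tilde X_t|\le C$.

Lemma \ref{lem:sandwich} therefore holds for the maxima. Its first claim follows by maximizing the upper bound over $t$. For its second claim, apply \eqref{sketch} at a date where the true roughness for candidate $k^*$ is largest. That date depends only on $\theta$, so again a single use of Assumption \ref{asm}(d) suffices.

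The bound \eqref{sum} now holds simultaneously over $\mathcal T$, and its conditional expectation gains a factor $\log T$. This proves coverage. For a deterministic or Gaussian path, \eqref{Qsmall} also gains a factor $\log T$. Taking $j$ to be a large multiple of $\log\log T$ in \eqref{late} and using \eqref{geom} gives the bound on the radius.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
(a) The first construction in the proof of Theorem \ref{thm:lower} uses the regressors only through $\|X_j\|_2\le C$. With $\kappa=0$ it gives the first claim.

For the second, suppose an estimator attains both rates for some $\alpha<\alpha'$, and put $\varrho=T^{-\alpha/(2\alpha+1)}$. For any $M>0$, a bump in $\beta_{\cdot,1}$ of height $M\varrho$ and width $CT(M\varrho)^{1/\alpha}$ lies in $\Theta(\alpha,L)$. Its law has bounded Kullback--Leibler divergence from the law at $\theta=0$ and is therefore contiguous to it. The estimator is $o_p(\varrho)$ at $\theta=0$, hence also under the bump. Its error then exceeds $M\varrho/2$ with probability tending to one. Since $M$ is arbitrary, this is a contradiction.

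(b) The sequence $\theta_j=c(-X_{j,1},1,0,\dots,0)'$ produces the same data as $\theta=0$ and has $\beta_{t,1}=c$. By Lemma \ref{lem:filter}(i), it satisfies Definition \ref{def} with $\alpha=H$ for small $c$. The interval must contain both $0$ and $c$ with probability at least $1-2\eta-o(1)$.
\end{proof}

\end{document}
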